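\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rnp}{\mathbb{R}^{n\times p}}
\newcommand{\St}{\mathcal{S}_{n,p}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\tp}{^\top}
\newcommand{\hX}{\hat{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{examples}{Problem}
\newtheorem{cond}{Condition}
\newtheorem{defin}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{assumpt}{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{A Penalty-free Infeasible Approach to Second-Order Stationary Points of Nonsmooth Problems over the Stiefel Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
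\maketitle

\begin{abstract}
The sequential linearized proximal gradient method (SLPG) of Xiao, Liu and Yuan minimizes the sum of a smooth function and a convex Lipschitz function over the Stiefel manifold. It reaches first-order accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ steps, but it can be attracted to saddle points from an open set of initial guesses. We strengthen its guarantee to second-order stationarity, with no further assumption on the objective. To this end we add a randomized escape procedure built from the same tangential and normal steps. With $\tilde O(n^2p^2\varepsilon^{-2})$ additional steps, the method returns a point with substationarity $\varepsilon$, feasibility violation $O(\varepsilon^4)$ and, with high probability, generalized curvature at least $-O(\sqrt\varepsilon)$. Curvature is measured by an averaged Hessian of the Moreau envelope. The analysis needs no Lipschitz Hessian, active manifold or strict complementarity. In an anytime version, the substationarity keeps the rate $O(k^{-1/2})$, the feasibility rate improves from $O(k^{-1})$ to $O(k^{-2})$, and almost surely every accumulation point of the outputs is second-order stationary. For generic semialgebraic problems such points are local minimizers.
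\end{abstract}

\section{Introduction}
\subsection{Problem description}
We study the problem
\begin{equation}\tag{COS}\label{COS}
\min_{X\in\Rnp}\ f(X)+r(X)\qquad\text{s.t.}\quad X\tp X=I_p ,
\end{equation}
whose feasible set is the Stiefel manifold $\St$. The hypotheses on the objective are those of \cite{XLY}.

\begin{assumpt}[blanket assumption]\label{A1}
The function $f$ has a locally Lipschitz gradient on $\Rnp$. The function $r$ is convex and Lipschitz continuous on $\Rnp$, and its proximal mapping is available.
\end{assumpt}

Two standard instances involve a covariance matrix $L$.

\begin{examples}[Sparse PCA]\label{P1}
$f(X)=-\frac12\mathrm{tr}(X\tp LX)$ and $r(X)=\gamma\sum_{i,j}|X_{ij}|$ with $\gamma>0$.
\end{examples}
\begin{examples}[$\ell_{2,1}$-norm regularized PCA]\label{P2}
$f$ is as above and $r(X)=\sum_i\gamma_i\norm{X_{i\cdot}}_2$ with $\gamma_i>0$.
\end{examples}

\begin{rmk}
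Saddle points are common in such problems. If $r=0$ and $L$ has distinct eigenvalues, any $p$ orthonormal eigenvectors form a stationary point, and only the leading ones form a local minimizer.
\end{rmk}

\subsection{Existing methods}
ManPG \cite{ManPG} solves a proximal subproblem on the tangent space and then retracts. SLPG \cite{XLY} solves the subproblem inexactly and replaces the retraction by one Newton--Schulz step. The main result \cite[Theorem 1]{XLY} states that its accumulation points are first-order stationary. It also bounds the best substationarity and feasibility violation after $k$ steps by $O(k^{-1/2})$ and $O(k^{-1})$. The recent infeasible methods of Xie and Li \cite{XL} and Cui et al.\ \cite{Cui} have the same two rates; see \cite[Table 1]{Cui}. Other recent work bounds the total inner work \cite{Jiang} or removes the inner loop \cite{Zhu,Si}. All these complexity bounds concern first-order stationarity.

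Most second-order guarantees need more regularity than Assumption \ref{A1} provides. For smooth objectives with a Lipschitz Hessian, perturbed gradient methods reach gradient norm $\varepsilon$ and curvature $-O(\sqrt\varepsilon)$ in $\tilde O(\varepsilon^{-2})$ steps, in Euclidean space \cite{Jin} and on manifolds \cite{CB,SFF}. For weakly convex functions, Davis and Drusvyatskiy \cite{DD} show that damped proximal methods asymptotically avoid strict saddles that admit an active manifold. Davis, D\'iaz and Drusvyatskiy \cite{DDD} obtain complexity bounds when the Moreau envelope has a Lipschitz Hessian around nearly stationary points. This property can fail for the $\ell_1$ norm when strict complementarity fails.

The closest work without such regularity is that of Guan and So \cite{GS}. They use randomized smoothing to compute Goldstein-type second-order stationary points of functions on $\R^d$ with Lipschitz gradient, and they extend this to weakly convex functions. Our curvature condition is a notion of this type, which combines the ideas of \cite{Goldstein} and \cite{HSN}. As we recall it, their bound is $\tilde O(d^2\varepsilon^{-9}+d^3\varepsilon^{-7})$ when all tolerances equal $\varepsilon$. We have not rechecked that figure, and no proof below depends on it.

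\subsection{Motivation}
Random initialization does not keep SLPG away from saddle points. The proximal mapping can collapse an open set onto the stable set of a saddle, as Proposition \ref{Prop_example} shows. The usual analysis of perturbed methods is not available either. It compares the iteration with the power method for one fixed Hessian, whereas under Assumption \ref{A1} the Hessian of the envelope may jump at every scale.

We use a different comparison. If no average of the nearby Hessians is almost positive semidefinite, then the minimax theorem gives one distribution of small jumps that lowers the envelope on average, from every nearby point. The algorithm does not know this distribution. However, its existence forces an isotropic Metropolis chain to leave the region quickly.

Hitting times of Markov chains were used to escape smooth saddles by Zhang, Liang and Charikar \cite{ZLC}. Running a Metropolis chain on locally minimized values is the idea of basin hopping \cite{WD}. Our proof also uses the kernel overlap argument of \cite{LS}, comparison of Dirichlet forms \cite{DS}, and the classical ground state substitution.

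\subsection{Contributions}
We propose SLPG with escapes (SLPG-E), which uses neither a penalty parameter nor orthonormalization. Under Assumption \ref{A1}, it finds a point with substationarity $\varepsilon$, feasibility violation $O(\varepsilon^4)$ and averaged curvature at least $-\delta$ within radius $R$ in
\[
O(\varepsilon^{-2})+\tilde O(d^2\delta^{-2}R^{-2}),\qquad d=np,
\]
steps (Theorem \ref{Main}). For the usual scaling $\delta\asymp R\asymp\sqrt\varepsilon$ the exponent is $2$, the same as in the first-order result \cite{XLY} and in the smooth results \cite{Jin,CB,SFF}. For a common tolerance $\varepsilon$ the bound is $\tilde O(d^2\varepsilon^{-4})$. Corollary \ref{Anytime} states the result in the form of \cite[Theorem 1]{XLY}.

The stronger conclusion has a price. The method is randomized, it evaluates $f$ and $r$, and its stepsize bound contains a small absolute constant. The escape cost has a factor $d^2$, whereas the bounds in \cite{Jin,CB,SFF,DDD} are polylogarithmic in $d$ where they apply. As in \cite{XLY}, we count tangential subproblems and not the inner iterations that solve them.

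\subsection{Notations and Organization}
We write $\norm{\cdot}$ for the Frobenius norm, $\norm{\cdot}_2$ for the spectral norm, and $B(X,R)$ for the open Frobenius ball. We identify $\Rnp$ with $\R^d$ and put
\[
\Phi(A)=\tfrac12(A+A\tp),\qquad \omega(X)=\norm{X\tp X-I_p}.
\]
The singular value decomposition gives $\mathrm{dist}(X,\St)\le\omega(X)$. The symbol $\tilde O$ hides logarithmic factors.

Section 2 describes the algorithm and Section 3 proves its convergence. Section 4 relates the second-order condition to classical ones and shows that SLPG alone does not attain it. Section 5 concludes.

\section{Algorithm Description}
\subsection{Preliminary}
Let $\Omega=\{X:\norm{X}_2\le2\}$ and $L_f=\max_\Omega\norm{\nabla f}$. Let $L_{f'}$ be a Lipschitz constant of $\nabla f$ on $\Omega$, and let $L_r$ be one of $r$ on $\Rnp$.

\begin{assumpt}\label{A2}
The stepsize $\eta>0$ satisfies $\kappa:=\eta(L_f+L_{f'}+L_r)\le10^{-3}$, and $\omega(X_0)\le10^{-5}$.
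\end{assumpt}

Assumptions \ref{A1} and \ref{A2} are in force throughout. The condition on $X_0$ is harmless: by \cite[Lemma 1]{XLY}, three normal steps achieve it from any point with $\omega\le1/4$.

\begin{defin}
A point $X\in\St$ is first-order stationary if $\nabla f(X)+W=X\Lambda$ for some $W\in\partial r(X)$ and some symmetric $\Lambda$.
\end{defin}

Put $\psi=\eta(f+r)$, which is $\kappa$-Lipschitz on $\Omega$. Define the envelope
\begin{equation}\label{envelope}
F(Z)=\min_{X\in\St}\ \psi(X)+\tfrac12\norm{X-Z}^2
\end{equation}
and the tube $\mathcal T=\{Z:\mathrm{dist}(Z,\St)<0.002\}$. We shall use the identity
\begin{equation}\label{identity}
2\Phi\big(X\tp(X-X')\big)=X\tp X-X'^\top X'+(X-X')\tp(X-X').
\end{equation}
The next lemma is a quantitative form of a standard property of prox-regular functions \cite{PR}.

\begin{lem}\label{L_env}
For $Z\in\mathcal T$, problem \eqref{envelope} has a unique solution $X=P(Z)$. It satisfies $\norm{X-Z}\le0.004$ and
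\begin{equation}\label{optP}
V+X-Z=X\Lambda,\qquad V\in\eta(\nabla f(X)+\partial r(X)),\qquad \Lambda=\Lambda\tp,\quad\norm{\Lambda}\le0.005 .
\end{equation}
On $\mathcal T$, the map $P$ is $2$-Lipschitz and $\nabla F(Z)=Z-P(Z)$ is $1$-Lipschitz. Every first-order stationary point is a fixed point of $P$.
\end{lem}
\begin{proof}
Let $X$ be any minimizer and $t=\mathrm{dist}(Z,\St)$. Comparison with a nearest feasible point gives $\norm{X-Z}^2\le t^2+2\kappa(\norm{X-Z}+t)$, so $\norm{X-Z}\le t+2\kappa\le0.004$. The multiplier rule and $\norm V\le\kappa$ give \eqref{optP}.

Suppose that $(Z,X)$ and $(Z',X')$ satisfy \eqref{optP} with $X,X'\in\St$. Monotonicity of $\partial r$ gives $\inner{V-V',X-X'}\ge-\kappa\norm{X-X'}^2$. By \eqref{identity}, $\inner{X\Lambda-X'\Lambda',X-X'}\le0.005\norm{X-X'}^2$. Hence
\begin{equation}\label{coco}
\inner{Z-Z',X-X'}\ge\tfrac12\norm{X-X'}^2 .
\end{equation}
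This proves uniqueness and the Lipschitz bound on $P$. It also gives $\norm{(Z-X)-(Z'-X')}\le\norm{Z-Z'}$, and Danskin's theorem gives the formula for $\nabla F$. Finally, a stationary point $X$ satisfies \eqref{optP} with $Z=X$, so $P(X)=X$ by \eqref{coco}.
\end{proof}

By Rademacher's theorem the Jacobian $DP(Z)=I-\nabla^2F(Z)$ exists almost everywhere in $\mathcal T$. It is symmetric wherever it exists. For $B(X,R)\subset\mathcal T$, let $\mathcal H_R(X)$ be the closed convex hull of all Hessians $\nabla^2F(Z)$ that exist at points $Z\in B(X,R)$. This set is nonempty and compact.

\begin{defin}\label{D_second}
A point $X$ satisfies the $(R,\delta)$-curvature condition if some $H\in\mathcal H_R(X)$ satisfies $H\succeq-\delta I$. A first-order stationary point is second-order stationary if it satisfies this condition for all small $R,\delta>0$.
\end{defin}

By compactness, second-order stationarity means that Clarke's generalized Hessian of $F$ contains a positive semidefinite matrix. If $\nabla^2F$ happens to be $\varrho$-Lipschitz, the curvature condition gives $\nabla^2F(X)\succeq-(\delta+\varrho R)I$, which is the kind of guarantee in \cite{DDD}. Section 4 expresses Definition \ref{D_second} in terms of $f$ and $r$.

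\subsection{Computing the tangential and normal steps}
A \emph{step from $X$ with center $Z$} computes
\begin{equation}\label{step}
Y=\mathrm{prox}_{\eta r}\big(Z-\eta\nabla f(X)+X\Lambda\big),\qquad X^+=Y\big(\tfrac32I_p-\tfrac12Y\tp Y\big),
\end{equation}
where $\mathrm{prox}_{\eta r}(A)$ minimizes $\eta r+\frac12\norm{\cdot-A}^2$. The symmetric multiplier $\Lambda$ may be chosen in any way that meets the following condition.

\begin{cond}\label{C1}
$\norm{\Phi(X\tp(Y-X))}\le\omega(X)/2$.
\end{cond}

Thus $Y$ inexactly minimizes $\inner{\nabla f(X),Y}+r(Y)+\frac1{2\eta}\norm{Y-Z}^2$ subject to $\Phi(X\tp(Y-X))=0$. For $Z=X$ this is an \emph{SLPG step}, and Condition \ref{C1} follows from the inexactness condition and stepsize rule of \cite{XLY}. For $Z\ne X$ only the linear term of the subproblem changes, so the same inner solver applies.

\subsection{Computing the escape step}
Let $\hX$ satisfy $\omega(\hX)\le10^{-5}$, and let $\delta\in(0,1]$, $R\in(0,10^{-3}]$ and $\zeta'\in(0,1)$. Then $B:=B(\hX,R)\subset\mathcal T$. Put $T(m)=\lceil2\cdot10^6m^2/\delta\rceil$, and let $m$ be the least integer with
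\begin{equation}\label{defm}
m\ge d,\qquad 4\,(T(m)+2)\,(300m/\delta)^d\,e^{-m}\le\zeta' .
\end{equation}
Taking logarithms shows that $m=O(d\log(2d/\delta)+\log(1/\zeta'))$. Set
\begin{equation}\label{params}
T=T(m),\quad \theta=\frac{\delta R^2}{32},\quad \tau=\frac\theta m,\quad \sigma=\frac{\sqrt\theta}{50m},\quad s=\Big\lceil\log_2\frac{4T}{\zeta'\tau}\Big\rceil .
\end{equation}
For $Z\in B$, let $Q(Z)$ be the result of $s$ consecutive steps that start at $\hX$ and all have center $Z$. It approximates $P(Z)$. Put
\[
\tilde F(Z)=\psi(Q(Z))+\tfrac12\norm{Q(Z)-Z}^2,\qquad \tilde G(Z)=\tilde F(Z)+\tfrac\delta4\norm{Z-\hX}^2 .
\]

\begin{algorithm}[htbp]
\caption{Escape procedure}\label{Escape}
\begin{algorithmic}[1]
\Require Point $\hX$ and parameters $\delta,R,\zeta'$;
\State Draw $Z_0$ uniformly from $B(\hX,\sigma)$;
\For{$t=0,\dots,T-1$}
\State Draw $Z'\sim\mathcal N(Z_t,\sigma^2I)$ and set $Z_{t+1}:=Z_t$;
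\State If $Z'\in B$, reset $Z_{t+1}:=Z'$ with probability $\frac12\min\{1,\exp((\tilde G(Z_t)-\tilde G(Z'))/\tau)\}$;
\EndFor
\State If $\psi(Q(Z))\le\tilde F(\hX)-\theta/2$ for some $Z\in\{\hX,Z_0,\dots,Z_T\}$, return this $Q(Z)$;
\State Otherwise return ``none''.
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm}
For an SLPG step from $X_k$ with intermediate point $Y_k$, put $e_k=(\norm{Y_k-X_k}^2+\omega(X_k))^{1/2}$. The complete method alternates phases of SLPG with escape attempts.

\begin{algorithm}[htbp]
\caption{SLPG with escapes (SLPG-E)}\label{SLPGE}
\begin{algorithmic}[1]
\Require $X_0$, $\eta$, $\varepsilon>0$, $\delta\in(0,1]$, $R\in(0,10^{-3}]$, $\zeta\in(0,1)$;
\State Set $X:=X_0$ and $\zeta':=\zeta/(1+\sqrt p/(\delta R^2))$;
\Loop
\State Take SLPG steps from $X$ until two consecutive steps of this phase have $e_{k-1},e_k\le\eta\varepsilon$;
\State Call Algorithm \ref{Escape} with $\hX:=X_k$;
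\State If it returns ``none'', return $X_k$; otherwise let $X$ be the returned point.
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Global Convergence of SLPG-E}
We first estimate single steps, then analyze the escape procedure, and finally combine the two. The merit function
\[
h(X)=\psi(X)+\omega(X)
\]
is used only in the analysis. If $\omega(X)\le10^{-4}$, inserting a nearest feasible point in \eqref{envelope} gives
\begin{equation}\label{Fh}
\min_{\St}\psi\le F(X)\le\psi(X)+\kappa\omega(X)+\tfrac12\omega(X)^2\le h(X).
\end{equation}

\subsection{Preliminary properties of the iterate sequences}
\begin{lem}\label{L_step}
Consider a step \eqref{step} with $\omega:=\omega(X)\le10^{-4}$ and $\rho:=\norm{X-Z}\le0.014$. Put $D=Y-X$ and $b=\omega(Y)$. Then
\begin{equation}\label{stepbounds}
\norm\Lambda\le0.016,\qquad b\le2\omega+\norm D^2\le10^{-3},\qquad\norm{X^+-Y}\le b,\qquad\omega(X^+)\le b^2 .
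\end{equation}
If $Z=X$ and $e^2=\norm D^2+\omega$, then also
\begin{equation}\label{descent}
h(X^+)\le h(X)-\tfrac12e^2,\qquad\omega(X^+)\le4e^4 .
\end{equation}
\end{lem}
\begin{proof}
The definition of $Y$ gives
\begin{equation}\label{optY}
V+Y-Z=X\Lambda,\qquad V\in\eta(\nabla f(X)+\partial r(Y)),\qquad\norm V\le\kappa .
\end{equation}
Let $\Pi$ be the orthogonal projection onto $\{XS:S=S\tp\}$, and write $\Pi D=XS$. Note that $\norm A\le1.01\norm{XA}$ for every $p\times p$ matrix $A$. By Condition \ref{C1}, $\norm{\Pi D}^2=\inner{\Phi(X\tp D),S}\le\frac\omega2\norm S$, so $\norm{\Pi D}\le\omega$. Projecting \eqref{optY} gives
\[
D-\Pi D=-(I-\Pi)(V+X-Z),\qquad X\Lambda=\Pi(V+X-Z)+\Pi D .
\]
Hence $\norm D$ and $\norm{X\Lambda}$ are at most $\kappa+\rho+\omega\le0.0151$, which bounds $\Lambda$. With $E=Y\tp Y-I_p$, the rest of \eqref{stepbounds} follows from
\begin{gather*}
E=X\tp X-I_p+2\Phi(X\tp D)+D\tp D,\\
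X^+-Y=-\tfrac12YE,\qquad (X^+)\tp X^+-I_p=-\tfrac14E^2(3I_p-E).
\end{gather*}
In particular $X,Y,X^+\in\Omega$.

Now let $Z=X$. Then $\inner{V,D}=-\norm{D-\Pi D}^2+\inner{V,\Pi D}\le-\norm D^2+\omega^2+\kappa\omega$. Smoothness of $f$ and convexity of $r$ give $\psi(Y)-\psi(X)\le\inner{V,D}+\frac\kappa2\norm D^2$. Therefore
\[
h(X^+)-h(X)\le-e^2+\omega^2+\kappa\omega+\tfrac\kappa2\norm D^2+\kappa b+b^2 .
\]
Since $b\le\min\{2e^2,10^{-3}\}$, both inequalities in \eqref{descent} follow.
\end{proof}

Next we show that steps with a fixed center converge linearly to $P(Z)$, even though they are inexact and infeasible.

\begin{lem}\label{L_contract}
For every $Z\in B$, each of the numbers
\[
|\tilde F(Z)-F(Z)|,\qquad|\psi(Q(Z))-\psi(P(Z))|,\qquad\omega(Q(Z))
\]
is at most $2^{-s}$.
\end{lem}
\begin{proof}
Let $X_*=P(Z)$, let $\Lambda_*$ be its multiplier in \eqref{optP}, and put $u(X)=(\norm{X-X_*}^2+\omega(X))^{1/2}$. Then $u(\hX)^2\le0.005^2+10^{-5}\le10^{-4}$. We claim that $u:=u(X)\le10^{-2}$ implies $u(X^+)\le u/2$.

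Lemma \ref{L_step} applies to such an $X$. Put $a=\norm{X-X_*}$ and $y=\norm{Y-X_*}$. Subtract \eqref{optP} from \eqref{optY}, take the inner product with $Y-X_*$, and use monotonicity of $\partial r$. This gives
\[
y^2\le\kappa ay+\inner{\Lambda-\Lambda_*,\Phi(X\tp(Y-X_*))}+\inner{(X-X_*)\Lambda_*,Y-X_*}.
\]
By Condition \ref{C1} and \eqref{identity}, $\norm{\Phi(X\tp(Y-X_*))}\le\omega(X)+a^2/2\le u^2$. Thus $y^2\le0.006uy+0.021u^2$, and so $y\le u/6$. Moreover $b\le2\omega(X)+(a+y)^2\le3u^2$. Hence
\[
u(X^+)\le\norm{X^+-X_*}+\omega(X^+)^{1/2}\le y+2b\le u/6+6u^2\le u/2 .
\]
It follows that $u(Q(Z))\le10^{-2}2^{-s}$. The three bounds follow because $\psi$ is $\kappa$-Lipschitz and $\norm{X_*-Z}\le0.004$.
\end{proof}

\subsection{Properties of the escape procedure}
The first lemma turns failure of the curvature condition into an inequality between values of $F$.

\begin{lem}\label{L_jump}
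Suppose that $\hX$ violates the $(R,\delta)$-curvature condition, and let $0<\sigma<R$ be arbitrary. There is a random vector $w$ with $\norm w=\sigma$ such that
\begin{equation}\label{jump}
\E\,[F(y+w)+F(y-w)-2F(y)]\le-\delta\sigma^2\qquad\text{for all }y\in B(\hX,R-\sigma).
\end{equation}
\end{lem}
\begin{proof}
We have $\lambda_{\min}(H)=\min\{\inner{H,\Sigma}:\Sigma\succeq0,\ \mathrm{tr}\,\Sigma=1\}<-\delta$ for every $H$ in the compact convex set $\mathcal H_R(\hX)$. By the minimax theorem, one such $\Sigma$ satisfies $\inner{H,\Sigma}\le-\delta$ for all these $H$. In particular $\inner{\nabla^2F,\Sigma}\le-\delta$ almost everywhere in $B(\hX,R)$.

Let $\beta_t$ be a Brownian motion with covariance $t\Sigma$ and $\beta_0=0$. Let $t_*$ be the first time at which $\norm{\beta_t}=\sigma$, and put $w=\beta_{t_*}$. Since $\norm{\beta_t}^2-t$ is a martingale, $\E t_*=\sigma^2$.

Fix $y$. Because $\nabla F$ is Lipschitz, every sufficiently fine mollification $F_0$ of $F$ satisfies $\inner{\nabla^2F_0,\Sigma}\le-\delta$ on the closed ball of radius $\sigma$ about $y$. Dynkin's formula gives
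\[
\E F_0(y\pm w)-F_0(y)=\tfrac12\,\E\int_0^{t_*}\inner{\nabla^2F_0(y\pm\beta_t),\Sigma}\dd t\le-\tfrac12\delta\sigma^2 .
\]
Add the two inequalities and let $F_0$ tend uniformly to $F$.
\end{proof}

From now on $\sigma$ is as in \eqref{params}. On $B$ define
\[
G(y)=F(y)-F(\hX)+\tfrac\delta4\norm{y-\hX}^2,\qquad\pi(y)=e^{-G(y)/\tau},
\]
and put $\pi=0$ outside $B$. The \emph{ideal chain} is the chain of Algorithm \ref{Escape} with $G$ in place of $\tilde G$. Let $\phi_y$ be the density of $\mathcal N(y,\sigma^2I)$, and put
\[
q(y,v)=\phi_y(v)\min\{1,\pi(v)/\pi(y)\},\qquad\Gamma_g(y)=\int(g(v)-g(y))^2q(y,v)\dd v .
\]
The function $\pi(y)q(y,v)$ is symmetric, and the chain stays in place with probability at least $1/2$. Its transition operator $K$ is therefore self-adjoint and positive semidefinite on $L^2(\pi)$, with
\begin{equation}\label{dirichlet}
\inner{g,(I-K)g}_\pi=\tfrac14\int_B\Gamma_g\,\pi .
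\end{equation}
We distinguish the target set $S$ and the set $U$ in which the chain might linger:
\[
S=\{y\in B:\psi(P(y))\le F(\hX)-\theta\},\qquad U=\{y\in B\setminus S:G(y)\le\theta\}.
\]

\begin{lem}\label{L_overlap}
We have $G\ge-\theta$ on $U$, and $U$ lies within distance $R/2$ of $\hX$. If $y\in U$ and $\norm{y'-y}\le\sigma$, then
\[
|G(y')-G(y)|\le\tau/10,\qquad\int\min\{q(y,v),q(y',v)\}\dd v\ge1/4 .
\]
\end{lem}
\begin{proof}
By Lemma \ref{L_env}, $\psi(P(y))=F(y)-\frac12\norm{\nabla F(y)}^2$. Every $y\in U$ therefore satisfies
\[
\tfrac12\norm{\nabla F(y)}^2+\tfrac\delta4\norm{y-\hX}^2<G(y)+\theta\le2\theta .
\]
This gives $G(y)\ge-\theta$, $\norm{y-\hX}\le R/2$ and $\norm{\nabla G(y)}\le2\sqrt\theta+\sqrt{2\delta\theta}\le4\sqrt\theta$. The gradient of $G$ is $\frac32$-Lipschitz. Hence every $x$ within distance $\sigma$ of $U$ satisfies $\norm{x-\hX}\le3R/4$ and $\sigma\norm{\nabla G(x)}\le5\sigma\sqrt\theta=\tau/10$. The bound on $|G(y')-G(y)|$ follows.

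For such an $x$, let $z\sim\mathcal N(0,\sigma^2I)$. Since $m\ge d$, we have $\E\norm z^2=d\sigma^2\le\tau/2500$. Using $1-\min\{1,e^{-a}\}\le\max\{a,0\}$ and Markov's inequality, we obtain
\begin{align*}
1-\int q(x,v)\dd v&\le\Pr(\norm z\ge R/4)+\frac1\tau\,\E\Big[|\inner{\nabla G(x),z}|+\tfrac34\norm z^2\Big]\\
&\le\frac1{5000}+\frac1{10}+\frac3{10^4}\le\frac18 .
\end{align*}
Pinsker's inequality gives $\int\min\{\phi_y,\phi_{y'}\}\ge1-\norm{y-y'}/(2\sigma)\ge1/2$. The overlap of $q(y,\cdot)$ and $q(y',\cdot)$ is thus at least $\frac12-\frac18-\frac18$.
\end{proof}

The next estimate is the main point of the analysis. It is linear in $\delta$ and uses no continuity of $\nabla^2F$.

\begin{lem}\label{L_gap}
Suppose that $\hX$ violates the $(R,\delta)$-curvature condition. Then every $g\in L^2(\pi)$ that vanishes outside $U$ satisfies
\[
\inner{g,(I-K)g}_\pi\ge\frac{\delta}{10^6m}\int g^2\pi .
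\]
\end{lem}
\begin{proof}
For a fixed $w$ with $\norm w=\sigma$, put
\[
I_w=\int(g(y+w)-g(y))^2\sqrt{\pi(y)\pi(y+w)}\dd y .
\]
Only pairs $y$, $y'=y+w$ with at least one member in $U$ contribute, and Lemma \ref{L_overlap} applies to them.

\emph{Upper bound.} For every $v$ we have $(g(y')-g(y))^2\le2(g(v)-g(y))^2+2(g(v)-g(y'))^2$. Integrating against $\min\{q(y,v),q(y',v)\}$ gives
\[
(g(y')-g(y))^2\le8\,(\Gamma_g(y)+\Gamma_g(y')).
\]
Also $\sqrt{\pi(y)\pi(y')}\le e^{1/20}\min\{\pi(y),\pi(y')\}$. By \eqref{dirichlet},
\begin{equation}\label{upperI}
I_w\le16e^{1/20}\int_B\Gamma_g\,\pi\le68\,\inner{g,(I-K)g}_\pi .
\end{equation}

\emph{Lower bound.} Put $u=g\sqrt\pi$ and $a=(G(y')-G(y))/(2\tau)$. The integrand of $I_w$ equals
\begin{align*}
u(y')^2e^{a}+u(y)^2e^{-a}-2u(y)u(y')&\ge u(y')^2(e^a-1)+u(y)^2(e^{-a}-1)\\
&\ge a\,u(y')^2-a\,u(y)^2 .
\end{align*}
Integrate, and shift the variable in the first term. We get
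\[
I_w\ge-\frac1{2\tau}\int_Uu(y)^2\,\big[G(y+w)+G(y-w)-2G(y)\big]\dd y .
\]
Now let $w$ be the random vector of Lemma \ref{L_jump}. The quadratic term of $G$ contributes $\delta\sigma^2/2$ to the bracket. By \eqref{jump}, the expectation of the bracket is at most $-\delta\sigma^2/2$ for all $y\in U$. Thus
\[
\E I_w\ge\frac{\delta\sigma^2}{4\tau}\int u^2=\frac{\delta}{10^4m}\int g^2\pi .
\]
Together with \eqref{upperI}, this proves the lemma.
\end{proof}

\begin{lem}\label{L_escape}
Algorithm \ref{Escape} takes at most $(T+2)s$ steps. Any point $Q$ that it returns satisfies $\omega(Q)\le10^{-5}$ and $h(Q)\le h(\hX)-\theta/4$. If $\hX$ violates the $(R,\delta)$-curvature condition, it returns ``none'' with probability at most $\zeta'$.
\end{lem}
\begin{proof}
The map $Q$ is evaluated at most $T+2$ times. Note that $2^{-s}\le\zeta'\tau/(4T)\le\min\{\theta/8,10^{-5}\}$. By Lemma \ref{L_contract} and \eqref{Fh}, a returned point has $\omega(Q)\le2^{-s}$ and
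\[
h(Q)\le F(\hX)-\theta/2+2\cdot2^{-s}\le h(\hX)-\theta/4 .
\]
Lemma \ref{L_contract} also shows that every $Z\in S$ passes the final test of the algorithm. For the last claim we may therefore assume $\hX\notin S$, so that $\hX\in U$.

Consider first the ideal chain. By Lemma \ref{L_overlap}, $\pi\ge1/2$ on $B(\hX,\sigma)$. The density of $Z_0$ is thus at most $M\pi$, where $M=2/\mathrm{vol}\,B(\hX,\sigma)$. Since $\pi$ is invariant, the same bound holds for every $Z_t$. Hence
\[
\Pr(G(Z_t)>\theta)\le M\,\mathrm{vol}(B)\,e^{-m}=2(R/\sigma)^de^{-m}.
\]
The operator $K_U=\mathbf 1_UK\mathbf 1_U$ is positive semidefinite. By Lemma \ref{L_gap} its norm is at most $1-\delta/(10^6m)$, so its $T$-th power has norm at most $e^{-2m}$. As $\pi\le e^m$ on $U$,
\[
\Pr(Z_0,\dots,Z_T\in U)\le M\inner{\mathbf 1_U,(K_U)^T\mathbf 1_U}_\pi\le M\,\mathrm{vol}(B)\,e^{m}e^{-2m}=2(R/\sigma)^de^{-m}.
\]
A path that misses $S$ either stays in $U$ or visits $\{G>\theta\}$. Since $R/\sigma\le300m/\delta$, \eqref{defm} shows that the ideal chain misses $S$ with probability at most $2(T+2)(R/\sigma)^de^{-m}\le\zeta'/2$.

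Finally, run the actual and the ideal chain with the same random numbers. While they agree, their acceptance probabilities differ by at most $2\cdot2^{-s}/\tau$, by Lemma \ref{L_contract}. They separate within $T$ moves with probability at most $2T2^{-s}/\tau\le\zeta'/2$.
\end{proof}

\subsection{Global convergence}
\begin{theo}\label{Main}
Let Assumptions \ref{A1} and \ref{A2} hold. Put $\Delta=h(X_0)-\min_{\St}\psi$, $d=np$ and $\ell=\log(d/(\delta R\zeta))$. Algorithm \ref{SLPGE} always stops after at most
\begin{equation}\label{bound}
\frac{4\Delta}{\eta^2\varepsilon^2}+\frac{Cd^2\ell^3}{\delta}\Big(1+\frac{\Delta}{\delta R^2}\Big)
\end{equation}
steps of the form \eqref{step}, where $C$ is an absolute constant. Its output $X_k$ satisfies
\begin{equation}\label{first}
\frac1\eta\norm{Y_k-X_k}\le\varepsilon,\qquad\norm{X_k\tp X_k-I_p}\le4(\eta\varepsilon)^4 .
\end{equation}
With probability at least $1-\zeta$, it also satisfies the $(R,\delta)$-curvature condition.
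\end{theo}
\begin{proof}
By Lemmas \ref{L_step} and \ref{L_escape}, all iterates of the SLPG phases have $\omega\le10^{-5}$, and $h$ never increases along the retained iterates. By \eqref{Fh}, its total decrease is at most $\Delta$. Note that
\[
\Delta\le\kappa(2\sqrt p+\omega(X_0))+\omega(X_0)\le\sqrt p/128 .
\]
Each successful escape lowers $h$ by at least $\theta/4$. The number $A$ of calls to Algorithm \ref{Escape} therefore satisfies
\[
A\le1+\frac{128\Delta}{\delta R^2}\le1+\frac{\sqrt p}{\delta R^2}.
\]

Call an SLPG step large if $e_k>\eta\varepsilon$. By \eqref{descent}, there are at most $2\Delta/(\eta\varepsilon)^2$ large steps in total. Within a phase, every other step except the last two is followed by a large one. All phases together thus contain at most $4\Delta/(\eta\varepsilon)^2+2A$ steps. Moreover $m=O(d\ell)$, $T=O(d^2\ell^2/\delta)$ and $s=O(\ell)$, so each escape attempt takes $O(d^2\ell^3/\delta)$ steps. This proves \eqref{bound}.

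The stopping rule gives $\norm{Y_k-X_k}\le e_k\le\eta\varepsilon$, and \eqref{descent} gives $\omega(X_k)\le4e_{k-1}^4$. This proves \eqref{first}.

The output violates the curvature condition only if some call returns ``none'' at a violating point. Conditionally on the past, each call does so with probability at most $\zeta'$, by Lemma \ref{L_escape}. A union bound over at most $1+\sqrt p/(\delta R^2)$ calls completes the proof.
\end{proof}

\begin{coro}\label{Anytime}
For $i=1,2,\dots$, run Algorithm \ref{SLPGE} from $X_0$ with
\[
\eta\varepsilon=\zeta=2^{-i},\qquad\delta=R=10^{-3}\min\{1,i2^{-i/2}\},
\]
and call the output $X^{(i)}$. After $k$ steps in total, the latest output has substationarity $O(k^{-1/2})$ and feasibility violation $O(k^{-2})$. Almost surely, for all large $k$, it satisfies the curvature condition with $\delta=R=O(k^{-1/4}\log k)$. The sequence $\{X^{(i)}\}$ has an accumulation point, and almost surely all its accumulation points are second-order stationary.
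\end{coro}
\begin{proof}
For a fixed problem we have $\ell=O(i)$ in run $i$, so the second term of \eqref{bound} is $O(4^i/i)$. The first $i$ runs therefore take $O(4^i)$ steps. By the Borel--Cantelli lemma, almost surely only finitely many outputs violate their curvature condition. The three rates follow.

The outputs lie in the compact set $\Omega$. Let a subsequence converge to $\bar X$. By \eqref{first}, $\bar X\in\St$. The matrices $V$ and $\Lambda$ in \eqref{optY} are bounded and $\partial r$ has a closed graph, so passing to the limit in \eqref{optY} shows that $\bar X$ is first-order stationary. Fix small $R,\delta>0$. Far enough along the subsequence, the ball of run $i$ lies in $B(\bar X,R)$ and its curvature tolerance is below $\delta$. Hence $\bar X$ satisfies the $(R,\delta)$-curvature condition.
\end{proof}

\section{Consequences and an Example}
\subsection{The second-order condition}
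\begin{prop}\label{Prop_meaning}
\begin{enumerate}
\item[(a)] Every local minimizer of \eqref{COS} is second-order stationary.
\item[(b)] Let $\bar X$ be second-order stationary. Suppose that $f+r=g+r_0\circ\mathcal A$ near $\bar X$, where $g$ is $C^2$, $r_0$ is arbitrary, and $\mathcal A:\Rnp\to\R^l$, $l\ge0$, is linear and maps the tangent space of $\St$ at $\bar X$ onto $\R^l$. Then the Riemannian Hessian of $f+r$ on the manifold $\mathcal M=\{X\in\St:\mathcal AX=\mathcal A\bar X\}$ is positive semidefinite at $\bar X$.
\item[(c)] Let $f$ and $r$ be semialgebraic, and fix $\eta$. For almost every $N\in\Rnp$ such that Assumption \ref{A2} holds for $f+\inner{N,\cdot}$, every second-order stationary point of the problem with this smooth part is a local minimizer.
\end{enumerate}
\end{prop}
\begin{proof}
(a) A local minimizer $\bar X$ is first-order stationary, so $P(\bar X)=\bar X$. By continuity of $P$, we have $F(Z)\ge\psi(P(Z))\ge\psi(\bar X)=F(\bar X)$ for $Z$ near $\bar X$. If a curvature condition failed, \eqref{jump} with $y=\bar X$ and a small $\sigma$ would contradict this.

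(b) Since $P(\bar X)=\bar X$, the point $\bar X$ is critical for $g$ on $\mathcal M$. Let $V$ be tangent to $\mathcal M$ at $\bar X$, and let $\mu$ be the value of the Riemannian Hessian at $(V,V)$. Choose local coordinates on $\St$ in which $\mathcal A$ is a coordinate projection. Translation in these coordinates gives a smooth map $c(X,t)\in\St$ with
\[
c(X,0)=X,\qquad\mathcal Ac(X,t)=\mathcal AX,\qquad\partial_tc(\bar X,0)=V .
\]
For $Z$ near $\bar X$ and $X=P(Z)$, put $\chi_Z(t)=\psi(c(X,t))+\frac12\norm{c(X,t)-Z-tV}^2$. Then $F(Z+tV)\le\chi_Z(t)$, with equality at $t=0$. Wherever $\nabla^2F(Z)$ exists, it follows that
\[
\inner{\nabla^2F(Z)V,V}\le\chi_Z''(0)=\eta\,\partial_t^2(g\circ c)(X,0)+\norm{\partial_tc(X,0)-V}^2+\inner{X-Z,\partial_t^2c(X,0)} .
\]
The right side tends to $\eta\mu$ as $Z\to\bar X$. Take convex combinations and let $R,\delta\to0$ in Definition \ref{D_second}. This gives $\mu\ge0$.

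(c) We use two results of \cite{DD} on a closed $\rho$-weakly convex function $\Psi$. First, if $\Psi$ is semialgebraic, then after almost every linear perturbation each critical point is a local minimizer or an active strict saddle. Second, near an active strict saddle the Moreau envelope with any parameter below $1/\rho$ is $C^2$, and its Hessian at the saddle has a negative eigenvalue.

Let $\Psi=\psi+\omega/4$ on $\Omega$ and $\Psi=+\infty$ elsewhere. Adding $\inner{N,\cdot}$ to $f$ perturbs $\Psi$ linearly, so we may assume that $\Psi$ has the property in the first result. Since
\[
\omega(X)=\max\{\inner{A,X\tp X-I_p}:A=A\tp,\ \norm A\le1\},
\]
the function $\Psi$ is $(\frac12+\kappa)$-weakly convex, and $\partial(\omega/4)(X)=\{XA:A=A\tp,\ \norm A\le\frac12\}$ for $X\in\St$. By \eqref{optP}, $P(Z)$ is a critical point of the strongly convex function $\Psi+\frac12\norm{\cdot-Z}^2$, and hence its minimizer. So on $\mathcal T$ the function $F$ is the Moreau envelope of $\Psi$ with parameter $1$. A second-order stationary point is a fixed point of $P$ and is thus critical for $\Psi$. By the second result it is not an active strict saddle. It is therefore a local minimizer of $\Psi$, and so of \eqref{COS}.
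\end{proof}

\begin{rmk}
For $r=0$ and $f\in C^2$, part (b) with $l=0$ is the classical second-order condition. For Problem \ref{P2}, let $\mathcal A$ select the zero rows of $\bar X$. The surjectivity is then automatic, because matrices supported on those rows are tangent. For Problem \ref{P1}, let $\mathcal A$ select the zero entries; surjectivity is then a linear independence condition. Strict complementarity is not required in either case. We do not claim nonnegative curvature on the whole critical cone, which is NP-hard to verify already for quadratic programs \cite{MK}.
\end{rmk}

\subsection{SLPG alone does not suffice}
\begin{prop}\label{Prop_example}
Let $(n,p)=(3,1)$, $f(x)=-2(x_1+x_2)-2(x_1-x_2)^2$ and $r(x)=|x_1|+|x_2|+|x_3|$. For every $\eta$ allowed by Assumption \ref{A2}, there is an open set of initial points, meeting the sphere, from which no accumulation point of SLPG is second-order stationary.
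\end{prop}
\begin{proof}
At $x=(-2\eta,-2\eta,\sqrt{1-8\eta^2})$, the first two entries of $x-\eta\nabla f(x)+x\Lambda$ have modulus at most $0.032\eta$ whenever $|\Lambda|\le0.016$. On a neighborhood of this point they have modulus below $\eta$, so soft thresholding sets both to zero. By symmetry, all later iterates have $x_1=x_2$.

Let $\bar x$ be an accumulation point, with $\bar x_1=\bar x_2=a$. By \eqref{descent} and \eqref{optY} it is first-order stationary. Thus $(-2,-2,0)+W=\lambda\bar x$ with $W\in\partial r(\bar x)$ and $|\lambda|\le2\sqrt2+\sqrt3<5$. The first coordinate excludes $a=0$, and for $a>0$ it gives $a=1/|\lambda|>1/5$.

Rotating $(\bar x_1,\bar x_2)$ through a small angle $t$ gives the objective value
\[
(2|a|-4a)\cos t-8a^2\sin^2t+|\bar x_3| .
\]
Its second derivative at $t=0$ is $4a-2|a|-16a^2$, which is negative both for $a<0$ and for $a>1/5$. Proposition \ref{Prop_meaning}(b) with $\mathcal Ax=x_3$ shows that $\bar x$ is not second-order stationary.
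\end{proof}

\section{Conclusion}
The assumptions under which SLPG reaches first-order stationary points already suffice to reach second-order stationary points, with the same exponent of the accuracy. Two facts make this possible. Freezing the proximal center turns the SLPG step into a linearly convergent method for evaluating the envelope. A Metropolis chain on that envelope then escapes at a rate linear in the averaged negative curvature, however irregular the Hessian is. The result is theoretical: the constants are large, and we report no numerical experiments. We do not know whether the factor $n^2p^2$ can be made polylogarithmic.

\begin{thebibliography}{99}
\bibitem{ManPG} S. Chen, S. Ma, A. M.-C. So, and T. Zhang. Proximal gradient method for nonsmooth optimization over the Stiefel manifold. \emph{SIAM J. Optim.}, 30:210--239, 2020.
\bibitem{CB} C. Criscitiello and N. Boumal. Efficiently escaping saddle points on manifolds. \emph{NeurIPS}, 2019.
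\bibitem{Cui} Z. Cui, T. Hu, B. Gao, and R. Gu. Retraction-free nonsmooth optimization on the Stiefel manifold: subgradient and proximal landing methods. arXiv:2610.30617, 2026.
\bibitem{DDD} D. Davis, M. D\'iaz, and D. Drusvyatskiy. Escaping strict saddle points of the Moreau envelope in nonsmooth optimization. \emph{SIAM J. Optim.}, 32, 2022.
\bibitem{DD} D. Davis and D. Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. \emph{Found. Comput. Math.}, 22:561--606, 2022.
\bibitem{DS} P. Diaconis and L. Saloff-Coste. Comparison theorems for reversible Markov chains. \emph{Ann. Appl. Probab.}, 3:696--730, 1993.
\bibitem{Goldstein} A. A. Goldstein. Optimization of Lipschitz continuous functions. \emph{Math. Program.}, 13:14--22, 1977.
\bibitem{GS} J. Guan and A. M.-C. So. On computing Goldstein approximate second-order stationary points of structured nonsmooth functions. Preprint (cited from memory).
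\bibitem{HSN} J.-B. Hiriart-Urruty, J.-J. Strodiot, and V. H. Nguyen. Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data. \emph{Appl. Math. Optim.}, 11:43--56, 1984.
\bibitem{Jiang} B. Jiang, M. Xu, X. Cai, and Y.-F. Liu. An inexact proximal framework for nonsmooth Riemannian difference-of-convex optimization. arXiv:2509.08561, 2025.
\bibitem{Jin} C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.
\bibitem{LS} L. Lov\'asz and M. Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms}, 4:359--412, 1993.
\bibitem{MK} K. G. Murty and S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. \emph{Math. Program.}, 39:117--129, 1987.
\bibitem{PR} R. A. Poliquin and R. T. Rockafellar. Prox-regular functions in variational analysis. \emph{Trans. Amer. Math. Soc.}, 348:1805--1838, 1996.
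\bibitem{Si} W. Si, Z. Deng, and W. Huang. A single-loop Riemannian ADMM with $O(\varepsilon^{-2})$ iteration complexity. arXiv:2612.03301, 2026.
\bibitem{SFF} Y. Sun, N. Flammarion, and M. Fazel. Escaping from saddle points on Riemannian manifolds. \emph{NeurIPS}, 2019.
\bibitem{WD} D. J. Wales and J. P. K. Doye. Global optimization by basin-hopping and the lowest energy structures of Lennard-Jones clusters containing up to 110 atoms. \emph{J. Phys. Chem. A}, 101:5111--5116, 1997.
\bibitem{XLY} N. Xiao, X. Liu, and Y. Yuan. A penalty-free infeasible approach for a class of nonsmooth optimization problems over the Stiefel manifold. arXiv:2103.03514, 2021.
\bibitem{XL} X. Xie and Q. Li. An infeasible method with feasibility safeguard for nonsmooth composite optimization over manifolds. arXiv:2605.24954, 2026.
\bibitem{ZLC} Y. Zhang, P. Liang, and M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. \emph{COLT}, 2017.
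\bibitem{Zhu} L. Zhu, W. Ding, S. Liu, and A. M.-C. So. Primal-dual methods for nonsmooth nonconvex optimization with orthogonality constraints. arXiv:2604.04130, 2026.
\end{thebibliography}
\end{document}
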